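# Online Learning with Adversarial Delays in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every compact convex set in $\mathbb R^n$ and every norm, we give a form of mirror descent that knows neither the horizon nor the delays and is nearly minimax optimal on each individual delay sequence. Its regret is within a factor $O(1+\log\min\{n,\nu\})$ of that of the best learner who knows the delays, where $\nu$ is the largest number of simultaneously pending rounds. Up to a universal constant, our regret bound is the best one that can be deduced from the undelayed regret of the problem. The factor cannot be made constant: in some geometries, every learner loses a factor $(\log T)^{1/2-o(1)}$ by not knowing the delays.

## A Mirror descent with pending subgradients

**Geometries and delays beyond $\sqrt D$** Let $K\subset\mathbb R^n$ be compact and convex, with diameter $\Delta>0$ in a norm $\|\cdot\|$. We call this pair a *geometry*. In round $t\in[T]$ the learner picks $x_t\in K$ and pays a convex loss $f_t(x_t)$. A subgradient $g_t\in\partial f_t(x_t)$ with $\|g_t\|_*\le1$ is delivered, together with its index $t$, at the end of round $t+d_t-1$, where $d_t\ge 1$. The regret is $\max_{y\in K}\sum_t(f_t(x_t)-f_t(y))$.

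Quanrud and Khashabi [1, Theorem A.5] showed that tuned `online-mirror-descent` has regret $O(\sqrt{RD/\sigma})$. Here $D=\sum_td_t$, and the regularizer has range $R$ and is strongly convex with modulus $\sigma$.

This bound describes the geometry by one number and the delays by another. Either summary can lose a power of $T$.

- On the unit ball of $\ell_4^n$ with $n\ge T^2$, every strongly convex regularizer has $R/\sigma=\Omega(\sqrt n)$. The bound is then trivial, although the undelayed regret is $\Theta(T^{3/4})$.
- Split $T=r^3$ rounds into $r$ equal phases. Hold back the first $r$ subgradients of each phase until the phase ends, and deliver the others at once. For this *phased sequence*, $\sqrt D=\Theta(T^{2/3})$. We will see that these delays cost only a constant factor, in every geometry.

**Earlier work** Running copies of an undelayed learner works in any geometry [2, 3], but pays for the largest backlog throughout the game. With strongly convex regularizers, the step size can be tuned online [4]. One can also skip a set $S$ of rounds [5, 6], which gives regret of order $\min_S(|S|+(\sum_{t\notin S}d_t)^{1/2})$ for convex losses [7]. On the phased sequence this is still $\Theta(T^{2/3})$.

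The closest work on individual delay sequences is by Gatmiry and Schneider [8]. They treat expert selection with delays known in advance, and their bound is tight for two experts. Qiao and Wu [9] treat feedback that arrives in unknown batches, for Euclidean domains and for experts. The closest work on general norms has no delays. There, mirror descent is nearly optimal for power-law rates [10], and optimal up to a constant as $T\to\infty$ [11].

In this section we handle general norms and individual, unknown delay sequences together. Section B proves the optimality claims. Section C shows that general norms differ from the Euclidean one, in that not knowing the delays has an unbounded price.

**Measuring the geometry** Let $h(\theta)=\max_{y\in K}\langle y,\theta\rangle$, and let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A sequence $(z_i)$ is *predictable* if $z_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. The sequential Rademacher complexity [12] is

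$$V(m)\stackrel{\rm def}{=}\max\Big\{\mathbf E\,h\Big(\sum_{i=1}^m\epsilon_iz_i\Big):\ (z_i)\text{ predictable},\ \|z_i\|_*\le1\Big\}.$$

It is within a factor 2 of the undelayed minimax regret over $m$ rounds (see Lemma B.1).

We have $V(1)=\Delta/2$, and $V(m)\le V(2m)\le2V(m)$ because $h$ is sublinear. A constant sequence $(z_i)$ shows that $V(m)\to\infty$. By John's theorem $\|\cdot\|_*$ is within a factor $\sqrt n$ of a Euclidean norm, so $V(m)\le\Delta\sqrt{nm}$.

Put $\gamma(m)=V(m)/m$ and $\beta(m)=V(m)/\sqrt m$. We define the *knees* $m_1<\dots<m_\kappa$ of $V$, and write $\gamma_j=\gamma(m_j)$ and $\beta_j=\beta(m_j)$. Let $m_1=1$. Let $m_{j+1}$ be the least power of two $m>m_j$ with

$$\gamma(m)\le\gamma_j/2\quad\text{and}\quad\beta(m)\ge2\beta_j,$$

and stop if there is none. Such sparse sequences are a standard device in interpolation theory [13]. Since $m=(\beta(m)/\gamma(m))^2$ and $\beta(m)\le2\sqrt n\,\beta_1$,

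$$m_{j+1}\ge16m_j,\qquad\kappa\le2+\tfrac12\log_2n.\tag{1}$$

**Measuring the delays** Let $I_t=\{t,\dots,t+d_t-1\}\cap[T]$. The rounds *pending* in round $u$ form the set $\mathcal P_u=\{t:u\in I_t\}$. This set contains $u$, and the learner knows it when round $u$ begins. Let $\nu=\max_u|\mathcal P_u|$.

A *gauge* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega'(0)=\infty$. Primes denote right derivatives. Writing $p(I)=\sum_{u\in I}p_u$, we set

$$\Lambda_\omega(d)\stackrel{\rm def}{=}\max\Big\{\sum_{t=1}^T\omega(p(I_t)):\ p\in\mathbb R^T_{\ge0},\ p([T])\le1\Big\}.$$

For the gauge $\omega(q)=\min\{1,\sqrt{mq}\}$ we write $\Lambda_m(d)$. If $\mathbf 1_T$ denotes $T$ undelayed rounds, then $\Lambda_m(\mathbf 1_T)=\min\{T,\sqrt{mT}\}$. Our regret bound is

$$U(d)\stackrel{\rm def}{=}\sum_{j=1}^\kappa\gamma_j\,\Lambda_{m_j}(d).$$

Our benchmark $\mathrm{OPT}(d)$ is the least worst-case expected regret of a randomized learner that knows $d=(d_1,\dots,d_T)$ and faces losses fixed in advance.

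**Theorem A.1.** *Fix any geometry.*

1. *One deterministic algorithm, which depends only on the geometry, has regret at most $64\,U(d)$ for every horizon, every delay sequence $d$, and every loss sequence.*
2. *For every $d$, we have $U(d)\le\big(30+\frac52\log_2\min\{n,\nu\}\big)\,\mathrm{OPT}(d)$. We also have $U(d)\le5\kappa\,\mathrm{OPT}(d)$.*
3. *There is a second geometry, possibly of another dimension, with complexity $V'(m)\le V(m)$ for all $m$ and minimax regret $\mathrm{OPT}'(d)\ge U(d)/200$ for all $d$.*

By part 3, no bound that depends only on $V$ and $d$ improves on $U(d)$ by more than a constant, on any delay sequence, even if the delays are known. The theorem concerns regret only. The algorithm stores data for each pending round, and we do not claim that its regularizers can be computed efficiently for every $K$.

We first compare $U$ with the earlier bounds.

**Corollary A.2.**

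*(a) If $K$ has a regularizer with modulus $\sigma$ and range $R$, then for every $S\subseteq[T]$,*

$$U(d)\le\Delta|S|+4\sqrt{\frac R\sigma\sum_{t\notin S}d_t}\qquad\text{and}\qquad U(d)\le\sqrt{8R/\sigma}\;\Lambda_1(d).$$

*(b) In every geometry, $U(d)=O(aV(\lceil T/a\rceil))$, where $a=\min\{\nu,D/T\}$.*

*(c) In every geometry, the phased sequence has $U(d)=O(V(T))$.*

The first bound in (a) covers the tuned bound of [1] and its skipping refinement, for all regularizers at once. The second covers the bound of [8] for delays, without advance knowledge of $d$. Indeed, the program of [8] maximizes $\sum_t\mu_t$ subject to $\sum\mu_t^2\le1$ over each family of disjoint intervals $I_t$, and $\mu_t=\sqrt{p(I_t)}$ is feasible. Part (b) covers the bound of [3].

*Proof of Corollary A.2.* Fix $p$. Let $e_t$ have coordinates $\sqrt{p_u/p(I_t)}$ for $u\in I_t$ and zero elsewhere, with $e_t=0$ if $p(I_t)=0$. At most $2\sum_{t\notin S}d_t$ ordered pairs of rounds outside $S$ have intersecting intervals. Therefore

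$$\sum_{t\notin S}\sqrt{p(I_t)}=\Big\langle\sqrt p,\sum_{t\notin S}e_t\Big\rangle\le\Big\|\sum_{t\notin S}e_t\Big\|_2\le\Big(2\sum_{t\notin S}d_t\Big)^{1/2}.$$

Thus $\Lambda_m(d)\le|S|+(2m\sum_{t\notin S}d_t)^{1/2}$. Also $\Lambda_m\le\sqrt m\,\Lambda_1$. Undelayed mirror descent gives $V(m)\le\sqrt{2Rm/\sigma}$, so $\sum_j\beta_j\le\sqrt{8R/\sigma}$. Since $\sum_j\gamma_j\le\Delta$, part (a) follows.

For (b), the inequality $\sum_tp(I_t)\le\nu$ gives $\Lambda_1(d)\le\sqrt{\nu T}$. Hence $\Lambda_m(d)\le\min\{T,\sqrt{2maT}\}\le\sqrt2\,a\,\Lambda_m(\mathbf 1_{\lceil T/a\rceil})$.

For (c), each delayed interval lies within one phase, so $\Lambda_m(d)\le\Lambda_m(\mathbf 1_T)+r\Lambda_m(\mathbf 1_r)\le2\Lambda_m(\mathbf 1_T)$.

Both claims now follow from $U(\mathbf 1_m)\le40V(m)$, which is proved in (6) below. ∎

**Regularizers from martingales** A *unit regularizer* is a closed convex function $\varphi$ with domain $K$ and values in $[0,1]$ on $K$. For $\bar x\in\partial\varphi(x)$, its Bregman divergence is $D_\varphi(y|x,\bar x)=\varphi(y)-\varphi(x)-\langle y-x,\bar x\rangle$. We write $\bar\Phi$ for the Fenchel conjugate of $\Phi$, and refer to [14] for convex analysis.

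The next construction adapts Pisier's martingale renorming [15], as used in [10, 11]. We charge for the number of steps, so that only one value of $V$ enters.

**Lemma A.3.** *For each $m$ there is a unit regularizer $\varphi$ such that, for all $x,y\in K$ and $\bar x\in\partial\varphi(x)$,*

$$\|y-x\|\le2\gamma(m)+\beta(m)\sqrt{8D_\varphi(y|x,\bar x)}.$$

*If $\beta(m)\le\beta$ for infinitely many $m$, there is also one with $\|y-x\|\le\beta\sqrt{8D_\varphi(y|x,\bar x)}$.*

*Proof.* Write $V=V(m)$, and define the convex function

$$\Phi(\theta)=\sup\ \mathbf E\Big[h\Big(\theta+\frac1V\sum_{i\le\tau}\epsilon_iz_i\Big)-\frac\tau m\Big].$$

The supremum is over bounded stopping times $\tau\ge0$ and predictable sequences in the dual unit ball.

Cutting the sum into groups of $m$ steps gives $\mathbf E\,h(\sum_{i\le\tau}\epsilon_iz_i)\le V\,\mathbf E\lceil\tau/m\rceil$. Hence $h\le\Phi\le h+1$, and $\varphi=\bar\Phi+1$ is a unit regularizer.

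Let $\|z\|_*\le1$. Prepending one step in direction $z$ shows that $\Phi(\theta+z/V)+\Phi(\theta-z/V)-2\Phi(\theta)\le2/m$. The second difference with step $kz/V$ is a sum of $k^2$ second differences with step $z/V$. So for every positive integer multiple $a$ of $1/V$,

$$\Phi(\theta+az)+\Phi(\theta-az)-2\Phi(\theta)\le2\beta(m)^2a^2.\tag{2}$$

Let $\bar x\in\partial\varphi(x)$, so that $x\in\partial\Phi(\bar x)$, and put $\delta=D_\varphi(y|x,\bar x)$. Fenchel's inequality gives

$$\delta=\bar\Phi(y)+\Phi(\bar x)-\langle y,\bar x\rangle\ge a\langle y,z\rangle-\Phi(\bar x+az)+\Phi(\bar x).$$

By (2) and $\Phi(\bar x-az)\ge\Phi(\bar x)-a\langle x,z\rangle$, the right side is at least $a\langle y-x,z\rangle-2\beta(m)^2a^2$. Hence $\|y-x\|\le\delta/a+2\beta(m)^2a$. The first claim follows by taking $a\in(a_0,a_0+1/V]$, where $a_0=\sqrt{\delta/2}/\beta(m)$.

For the second claim, the functions $\Phi$ for the given values of $m$ have a locally uniformly convergent subsequence [14, Theorem 10.9]. The limit lies between $h$ and $h+1$. Since $V(m)\to\infty$, it satisfies (2) with $\beta$ for every $a>0$. Repeat the last paragraph and minimize over $a$. ∎

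We say that unit regularizers $\varphi_j$ and gauges $\omega_j$, finitely many of each, *cover the norm* if

$$\|y-x\|\le\sum_j\omega_j\big(D_{\varphi_j}(y|x,\bar x^j)\big)\qquad\text{for all }x,y\in K,\ \bar x^j\in\partial\varphi_j(x).\tag{3}$$

This condition takes the place of strong convexity.

**Lemma A.4.** *There are unit regularizers $\varphi_1,\dots,\varphi_\kappa$ that cover the norm with the gauges $\omega_j(q)=16\gamma_j\min\{1,\sqrt{m_jq}\}$.*

*Proof.* Put $\gamma_{\kappa+1}=0$. We choose each $\varphi_j$ so that, with $\delta_j=D_{\varphi_j}(y|x,\bar x^j)$,

$$\|y-x\|\le8\gamma_{j+1}+8\beta_j\sqrt{\delta_j}.\tag{4}$$

For $j<\kappa$, the number $m_{j+1}/2$ fails one of the two conditions defining $m_{j+1}$. Since $V(m)\le V(2m)\le2V(m)$, either $\gamma_j<4\gamma_{j+1}$ or $\beta_{j+1}<\sqrt8\,\beta_j$. Apply Lemma A.3 with $m=m_j$ in the first case and with $m=m_{j+1}$ in the second.

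For $j=\kappa$, note that $\gamma(m)\to0$. So $\beta(m)<2\beta_\kappa$ for all large powers of two, and the second part of Lemma A.3 applies.

Now let $x\ne y$. Since $\|y-x\|\le2\gamma_1$, some $j$ satisfies $16\gamma_{j+1}<\|y-x\|\le16\gamma_j$. For this $j$, (4) gives $\|y-x\|\le16\beta_j\sqrt{\delta_j}$. The two upper bounds together say that $\|y-x\|\le\omega_j(\delta_j)$. ∎

**Lending the regularizer** Each pending round will borrow a multiple of its Bregman divergence, which it spends when its subgradient arrives. This accounting comes from Banker mirror descent [16]. Here the loans shrink while a round waits. Their sizes are set by a clock, in the spirit of online primal–dual algorithms [17].

Fix a gauge $\omega$. In round $u$, with $p_1,\dots,p_{u-1}$ already chosen, let $G_u(q)$ be the value of $\sum_{t\le u}\omega(p(I_t\cap[u]))$ when $p_u=q$. The learner knows this function. It sets

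$$p_u\in\arg\max_{q\ge0}e^{-q}G_u(q),\qquad M_u=G_u(p_u),\qquad w_{t,u}=\omega'(p_t+\dots+p_u)\quad(t\in\mathcal P_u).$$

A maximizer exists because $G_u$ is continuous and grows at most linearly. It is positive because $G_u'(0)=\infty$.

**Lemma A.5.** *The numbers $M_u$ are positive and nondecreasing. The loans $w_{t,u}$ are nonincreasing in $u$, and $\sum_{t\in\mathcal P_u}w_{t,u}\le M_u$. Finally, $M_T=\sum_t\omega(p(I_t))\le2\Lambda_\omega(d)$.*

*Proof.* The monotonicity claims follow from $G_u(0)=M_{u-1}$ and the concavity of $\omega$. Optimality of $p_u$ gives $G_u'(p_u)\le G_u(p_u)$, which is the bound on the sum of the loans.

Let $P=p([T])$. If $P\le1$, the last claim is immediate. Otherwise, for $\tau\in[0,P]$, let $p^\tau$ consist of the first $\tau$ units of mass of $p$, and put $G(\tau)=\sum_t\omega(p^\tau(I_t))$.

Each function $\ln G_u(q)-q$ is concave and is maximized at $p_u$, so it is nondecreasing on $(0,p_u]$. It follows that $e^{-\tau}G(\tau)$ is nondecreasing on $[0,P]$. The vector $p-p^{P-1}$ has mass 1, and $\omega$ is subadditive. Hence

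$$G(P)\le G(P-1)+\Lambda_\omega(d)\le G(P)/e+\Lambda_\omega(d).$$

Since $M_T=G(P)$, the claim follows. ∎

**Mirror descent with loans** Given regularizers and gauges that cover the norm, `pending-mirror-descent` runs one clock for each gauge. We mark the clock of $\omega_j$ with a superscript $j$. Write $D^j_t(y)=D_{\varphi_j}(y|x_t,\bar x_t^j)$. In round $u$ the algorithm plays a minimizer $x_u$ over $K$ of

$$\Gamma_u(y)=\sum_{t<u,\ t\notin\mathcal P_u}\langle g_t,y-x_t\rangle+\sum_j\Big(M^j_u\varphi_j(y)-\sum_{t\in\mathcal P_u\setminus\{u\}}w^j_{t,u}D^j_t(y)\Big).$$

It remains to specify the subgradients $\bar x^j_u$. The function $\Gamma_u$ is an affine function plus $\sum_jc_j\varphi_j$, where

$$c_j=M^j_u-\sum_{t\in\mathcal P_u\setminus\{u\}}w^j_{t,u}\ge w^j_{u,u}.$$

Each $c_j$ is positive: if $w^j_{u,u}=0$, then all the $w^j_{t,u}$ vanish and $c_j=M^j_u$. The $\varphi_j$ share a domain, so the sum rule [14, Theorem 23.8] applies to $0\in\partial\Gamma_u(x_u)$. It supplies $\bar x^j_u\in\partial\varphi_j(x_u)$ such that

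$$\Gamma_u(y)=\Gamma_u(x_u)+\sum_jc_jD^j_u(y)\ge\Gamma_u(x_u)+\sum_jw^j_{u,u}D^j_u(y).\tag{5}$$

**Theorem A.6.** *If the pairs $(\varphi_j,\omega_j)$ cover the norm, then `pending-mirror-descent` has regret at most $4\sum_j\Lambda_{\omega_j}(d)$.*

Together with Lemma A.4, this proves part 1 of Theorem A.1.

*Proof of Theorem A.6.* Let $\mathcal F_u=\{t:\max I_t=u\}$. Define $\Gamma_{T+1}$ using $\mathcal P_{T+1}=\emptyset$ and $M^j_{T+1}=M^j_T$. The monotonicity in Lemma A.5 gives

$$\Gamma_{u+1}(y)\ge\Gamma_u(y)-\sum_jw^j_{u,u}D^j_u(y)+\sum_{t\in\mathcal F_u}\Big(\langle g_t,y-x_t\rangle+\sum_jw^j_{t,u}D^j_t(y)\Big).$$

For $t\in\mathcal F_u$ we have $w^j_{t,u}=\omega_j'(p^j(I_t))$. By (3) and concavity,

$$-\langle g_t,y-x_t\rangle\le\sum_j\omega_j(D^j_t(y))\le\sum_j\Big(\omega_j(p^j(I_t))+w^j_{t,u}D^j_t(y)\Big).$$

Combining these two inequalities with (5),

$$\min_K\Gamma_{u+1}\ge\min_K\Gamma_u-\sum_{t\in\mathcal F_u}\sum_j\omega_j(p^j(I_t)).$$

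Since $\Gamma_1\ge0$, summing over $u$ gives $\Gamma_{T+1}(y)\ge-\sum_jM^j_T$ for all $y\in K$. By convexity of the losses and Lemma A.5,

$$\sum_t\big(f_t(x_t)-f_t(y)\big)\le\sum_t\langle g_t,x_t-y\rangle\le\sum_j(1+\varphi_j(y))M^j_T\le4\sum_j\Lambda_{\omega_j}(d).\qquad∎$$

## B Delays known in advance

We now study $\mathrm{OPT}(d)$. A *batch* is a run of consecutive rounds whose subgradients all arrive when the run ends. The following is a weighted form of the sequential Rademacher bound [12, 18], which we will also need in Section C.

**Lemma B.1.** *Suppose that $d$ consists of batches of sizes $a_1,\dots,a_N$. Let $E$ be a compact set such that the dual unit ball is $\mathrm{conv}(E\cup-E)$. Then some predictable sequence in $E$ satisfies $\mathrm{OPT}(d)\le2\,\mathbf E\,h(\sum_i\epsilon_ia_iz_i)$. Moreover, $V(m)\le\mathrm{OPT}(\mathbf 1_m)\le2V(m)$.*

*Proof.* Let $\Psi_N=h$ and

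$$\Psi_{i-1}(\theta)=\max_{\|z\|_*\le1}\tfrac12\big(\Psi_i(\theta+2a_iz)+\Psi_i(\theta-2a_iz)\big).$$

Each $\Psi_i$ is convex, so the maximum is attained in $E$. Each is at most $h$ plus a constant, so its subgradients lie in $K$.

Throughout batch $i$, play a fixed $x\in\partial\Psi_i(\theta)$, where $-\theta$ is the sum of the earlier subgradients. Write the sum of the subgradients in this batch as $-a_iz$. The convex function $\psi(\lambda)=\Psi_i(\theta+\lambda a_iz)-\lambda\langle x,a_iz\rangle$ is minimized at $0$, so

$$\psi(1)\le\tfrac12(\psi(0)+\psi(2))\le\tfrac12(\psi(-2)+\psi(2))\le\Psi_{i-1}(\theta).$$

Telescoping bounds the regret by $\Psi_0(0)$, which has the stated form. The loss vectors $-\epsilon_iz_i$ show that $V(m)\le\mathrm{OPT}(\mathbf 1_m)$. ∎

**A Brownian adversary** Gatmiry and Schneider [8] correlate the losses of two experts through the signs of Brownian increments. We use their device at every level of an optimal predictable sequence. A random shift averages over the levels.

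**Lemma B.2.** *For all $m$ and $d$, we have $\mathrm{OPT}(d)\ge\frac15\gamma(m)\Lambda_m(d)$.*

*Proof.* Let $(z_i)$ attain $V(m)$, and let $y=y(\epsilon_1,\dots,\epsilon_m)\in K$ attain $h(\sum_i\epsilon_iz_i)$. Put $\mu_i=\mathbf E[\epsilon_i\langle y,z_i\rangle]$ for $i\in[m]$, and $\mu_i=0$ otherwise. Then $\sum_i\mu_i=V(m)$.

Let $B(J)$ be the increment of a two-sided Brownian motion over an interval $J$. Realize $\epsilon_i$ as the sign of $B$ on the *cell* $(i-1,i]$.

Let $p$ attain $\Lambda_m(d)$. Give round $t$ the interval

$$J_t=\big(m\,p([t-1]),\ m\,p([\max I_t])\big]\subseteq(0,m],$$

whose length is $m\,p(I_t)$. If $J_t$ is empty, round $t$ has zero loss, and we ignore it. Otherwise $J_t$ contains a whole cell or meets at most two cells. So it has a subinterval $J_t'$ of length at least $\min\{1,|J_t|/2\}$ inside a single cell $i(t)\in[m]$.

Fix a shift $a\in\{1-m,\dots,m-1\}$. In round $t$, let $i=i(t)+a$ and $\xi_t=\operatorname{sign}B(J_t'+a)$. Use the linear loss with vector $-\xi_tz_i$ if $i\in[m]$, and zero loss otherwise.

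The vector $z_i$ and all losses delivered before round $t$ depend only on increments to the left of $J_t'+a$. Thus $\xi_t$ is independent of $(x_t,z_i)$, and the learner's expected loss is zero.

By the arcsine formula for Gaussian signs, $\mathbf E[\xi_t\mid\epsilon_1,\dots,\epsilon_m]=c_t\epsilon_i$, where

$$c_t=\frac2\pi\arcsin\sqrt{|J_t'|}\ge\frac{\sqrt2}\pi\min\{1,\sqrt{m\,p(I_t)}\}.$$

The expected regret against $y$ is therefore $\sum_tc_t\mu_{i(t)+a}$. Its average over the $2m-1$ shifts is

$$\frac{V(m)}{2m-1}\sum_tc_t\ge\frac{\gamma(m)\Lambda_m(d)}{\pi\sqrt2}\ge\frac{\gamma(m)\Lambda_m(d)}5.\qquad∎$$

*Proof of Theorem A.1, part 2.* Let $X=\max_j\gamma_j\Lambda_{m_j}(d)$. Lemma B.2 gives $X\le5\,\mathrm{OPT}(d)$, and clearly $U(d)\le\kappa X$. In view of (1), it remains to prove $U(d)\le(6+\frac12\log_2\nu)X$. We split the knees into three ranges.

Suppose $m\le T/\nu^2$, and let $p$ attain $\Lambda_1(d)$. We have $\sum_tp(I_t)\le\nu$, and the uniform vector shows that $\Lambda_1(d)\ge\sqrt T$. Using $\min\{1,x\}\ge x-x^2/4$,

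$$\sqrt m\,\Lambda_1(d)\ge\Lambda_m(d)\ge\sqrt m\,\Lambda_1(d)-m\nu/4\ge\tfrac34\sqrt m\,\Lambda_1(d).$$

The $\beta_j$ at least double at each knee, so knees in this range contribute at most $\frac83X$.

If $m\ge T$, then $\Lambda_m(d)=T$. The $\gamma_j$ at least halve at each knee, so these knees contribute at most $2X$.

By (1), at most $1+\frac12\log_2\nu$ knees remain, and each contributes at most $X$. ∎

*Proof of Theorem A.1, part 3.* The same two geometric series, followed by Lemmas B.2 and B.1, give

$$U(\mathbf 1_m)=\sum_j\min\{\gamma_jm,\beta_j\sqrt m\}\le4\max_j\gamma_j\Lambda_{m_j}(\mathbf 1_m)\le40V(m).\tag{6}$$

Consider the product of cubes $\prod_j[-\gamma_j,\gamma_j]^{m_j}$ with the norm $\sum_j\|x^{(j)}\|_\infty$. The dual unit ball is a product of $\ell_1$-balls.

The $j$th factor has complexity at most $\gamma_j\min\{m,\sqrt{m_jm}\}$, by comparing $\ell_1$ with $\ell_2$. Equality holds at $m=m_j$, by using each coordinate once. So the product has complexity at most $40V(m)$, by (6).

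Run the adversary of Lemma B.2 with $m=m_j$ in the $j$th factor, independently for each $j$. This forces expected regret at least $U(d)/5$. Scaling the product by $1/40$ finishes the proof. ∎

A geometry with many knees may still admit a constant ratio if the gauge is chosen directly.

*Example B.3.* Let $K$ be the unit ball of $\ell_q^n$ with its own norm, where $2\le q<\infty$. Take $\varphi(x)=\frac12(\|x\|_q^q+n^{2/q-1}\|x\|_2^2)$ on $K$. Clarkson's inequality gives

$$D_\varphi(y|x,\bar x)\ge\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)\ge\big\|\tfrac{x-y}2\big\|_q^q+n^{2/q-1}\big\|\tfrac{x-y}2\big\|_2^2.$$

So $\varphi$ covers the norm with $\omega(\delta)=2n^{-1/q}\min\{(n\delta)^{1/q},(n\delta)^{1/2}\}$.

For a lower bound, use the intervals of Lemma B.2 with $m=n$, no shift, and $p$ attaining $\Lambda_\omega(d)$. Take $y=n^{-1/q}(\epsilon_1,\dots,\epsilon_n)$, and let $e_i$ be the standard basis. If $|J_t|<4$, use the loss vector $-\xi_te_{i(t)}$. Otherwise $J_t$ contains $c\ge|J_t|/2$ whole cells, and we use $-c^{1/q-1}\sum\epsilon_ie_i$, summed over those cells.

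In both cases the learner's expected loss is zero and $y$ gains at least $\omega(p(I_t))/(2\pi)$ in expectation. Hence `pending-mirror-descent` has regret at most $8\pi\,\mathrm{OPT}(d)$ for all $q$, $n$ and $d$.

## C Late and unannounced

Example B.3 suggests that a better algorithm might have a constant ratio in every geometry. We show that no such algorithm exists.

**Theorem C.1.** *For infinitely many $T$ there is a polytope $K$, with the norm $\|\cdot\|_\infty$, with the following property. For every randomized learner that is not given the delay sequence, there are delays $d$ and a fixed sequence of linear losses on which its expected regret is at least*

$$\sqrt{\log T}\;e^{-O(\sqrt{\log\log T})}\cdot\mathrm{OPT}(d).$$

*This holds even if the learner knows $T$ and the multiset of delays, and is told $d_t$ at the start of round $t$.*

In the construction the learner must predict bits of $k$ colors, each color with its own batch size. Later colors are interleaved in an order that encodes the bits of earlier colors. An adversary who picks the batches along the way profits from all $k$ colors. Once the batches are announced, randomizing one color puts the later colors out of step with them, and only about $\sqrt k$ colors' worth of profit remains.

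**A program that shuffles tapes** Let $r\ge2$, $b=4^r$ and $k=b^r$. Take the complete $b$-ary tree of depth $r$, and number its nodes $1,2,\dots$ in preorder. There are fewer than $2k$ nodes. The $k$ leaves are the *colors*. For a node $J$, put

$$N_J=k^{4J},\qquad C_J=N_{\mathrm{parent}(J)},\qquad\rho_J=N_J/C_J,$$

with $C_1=k$ at the root. Each $\rho_J$ is an integer and is at least $k^3$.

Color $j$ has a *tape* of $N_j$ signs, which we call bits. The program calls the root $k$ times. A call to a node $J$ works as follows.

- If $J$ is a leaf, it outputs the next $\rho_J$ bits of tape $J$. These form a *block*.
- Otherwise it forms a *key*. The key consists of $J$, the serial number of this call to $J$, and the part of tape $j$ output so far for each color $j<J$. A fixed table maps the key to a *word* in which each child of $J$ occurs $\rho_J$ times. The children are then called in that order.

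Node $J$ is called $C_J$ times in all, and $C_J/k$ times within each call to the root. The output has length $N=\sum_{\text{colors }j}N_j$.

The output so far determines the color of the next bit. Hence tape contents correspond bijectively to outputs $s\in\{\pm1\}^N$, and we identify the two. For a string $v$ with $|v|<N$, let $\chi(v)$ be the color of the bit that follows $v$.

**Aligning two outputs** Fix outputs $s^0$ and $s$. A *deviation* is a bit of $s$ that differs from the bit in the same tape position of $s^0$. A call to $J$ in the run of $s$ is

- *off* if a deviation of some color $j<J$ precedes it;
- *critical* if it is not off, but a deviation of a color in the subtree of $J$ has occurred by its end;
- *live* if it is off or critical.

Equivalently, a call to $J$ is live if, by its end, there has been a deviation whose color is at most the largest number in the subtree of $J$. So the caller of a live call is live. A block that is not live agrees with the corresponding part of the tape of $s^0$.

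A *chain* is a set of integer pairs that is totally ordered coordinatewise. A chain in an $M\times M$ grid has fewer than $2M$ elements.

An *alignment* is a chain of pairs $(i,i')$ such that position $i$ of $s^0$ and position $i'$ of $s$ have the same color, and $i'$ lies in a live block. A *$J$-box* of an alignment is a pair of calls to $J$, one in each run, whose outputs contain $i$ and $i'$ for some pair $(i,i')$ of the alignment. Let $c_J$ be the number of $J$-boxes. Each box is off or critical, according to its call in the run of $s$.

**Lemma C.2.** *The table can be chosen so that every alignment of every two outputs satisfies $\sum_{\text{colors }j}c_j/C_j\le90^r\sqrt k$.*

The proof applies the first-moment bound for common subsequences of random words [19] at each node. Keys that record the history play the same role as in tree codes [20].

*Proof.* Choose the words for all keys independently and uniformly. We claim that, with positive probability, the following holds for every internal node $J$ and every alignment of every two outputs. If there are $c$ off $J$-boxes, then the number of boxes of children of $J$ inside them is at most

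$$32\sqrt b\,\rho_Jc+N_J/k^2.\tag{7}$$

Fix $J$, and condition on the words of all nodes before $J$. Disabling the bodies of the nodes $J,J+1,\dots$ does not affect the earlier nodes. So the keys used by $J$ in the two runs, and which of its calls are off, depend only on the tapes of colors $j<J$. These tapes can be chosen for both runs in at most $2^{4N_J/k^4}$ ways.

The off $J$-boxes form a subset of a monotone lattice path in a $C_J\times C_J$ grid. They can be chosen in at most $16^{C_J}\le2^{4N_J/k^3}$ ways. Fix both choices.

The key of an off call records a deviation, so it is never used in the run of $s^0$. Keys within one run are distinct. Hence the words of the calls in these boxes are independent. In each run they have at most $M=b\rho_Jc$ positions in total.

The child boxes form a chain of pairs of these positions, with equal letters in each pair. Let $\ell$ be the ceiling of (7). We bound the probability that such a chain of size $\ell$ exists, and may assume $\ell<2M$. There are at most $\binom{M+\ell}\ell^2\le(3eM/\ell)^{2\ell}$ chains of size $\ell$.

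Each pair of a chain uses a position that no earlier pair uses. So the pairs form a forest on some number $t\le2\ell$ of positions, and exactly $b^{t-\ell}$ assignments of letters make all pairs agree. In a single word, $t'$ given positions carry given letters with probability at most

$$\frac{\rho_J^{t'}}{b\rho_J(b\rho_J-1)\cdots(b\rho_J-t'+1)}\le(e/b)^{t'}.$$

Thus all pairs of a given chain agree with probability at most $b^{t-\ell}(e/b)^t\le(e^2/b)^\ell$. Since $\ell\ge32M/\sqrt b$, the probability that some chain does so is at most

$$\Big(\frac{9e^4M^2}{b\ell^2}\Big)^\ell\le2^{-\ell}\le2^{-N_J/k^2}.$$

The claim therefore fails at $J$ with probability at most $2^{8N_J/k^3-N_J/k^2}\le2^{-k^2/2}$. There are fewer than $k$ internal nodes, so a table satisfying the claim exists. Fix one.

Now fix an alignment, and let $c_J^*$ count its critical $J$-boxes. Suppose $J<J'$ have the same depth. Every call to $J'$ after a critical call to $J$ is off. So, along the alignment, all critical $J'$-boxes come before all critical $J$-boxes.

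The alignment passes in order through fewer than $2k$ root boxes. Let $e_J$ count those that contain a critical $J$-box. There are at most $k$ nodes at any depth, so the ordering just described gives $\sum_Je_J\le3k$ over the nodes of one depth. A root box contains at most $2C_J/k$ of the $J$-boxes. Hence $\sum_Jc_J^*/C_J\le6$ at each depth.

Let $S_q$ be the sum of $c_J/C_J$ over the nodes of depth $q$. A critical $J$-box contains at most $2b\rho_J$ child boxes, and every child of $J$ is called $N_J=\rho_JC_J$ times. Together with (7), this gives

$$S_{q+1}\le32\sqrt b\,S_q+1+12b.$$

Since $S_0\le2\le\sqrt b$, induction yields $S_q\le\sqrt b\,(45\sqrt b)^q$. At $q=r$ this equals $90^r\sqrt k$. ∎

*Proof of Theorem C.1.* Use the table of Lemma C.2. The space has one coordinate for each sign string $v$ with $|v|<N$. Write $v\prec F$ if $v$ is a proper prefix of $F$. For a string $F$ with $|F|\le N$, define

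$$y^F(v)=\begin{cases}k^{-\chi(v)}F_{|v|+1}&\text{if }v\prec F,\\0&\text{otherwise,}\end{cases}\qquad K=\mathrm{conv}\{y^s:s\in\{\pm1\}^N\}.$$

Let $Z=k^{6k}$ and $a_j=Zk^{-3j}$, so that $N_ja_jk^{-j}=Z$ for every color $j$. The delay sequence $d^s$ has one batch for each position of $s$, in order. A position of color $j$ gets a batch of size $a_j$. The horizon and the multiset of delays do not depend on $s$, and $k^{6k}\le T\le k^{8k}$.

*Unknown delays.* Draw $s$ uniformly and use $d^s$. Throughout batch $i$, use the loss $x\mapsto-s_i\,x(s_1\cdots s_{i-1})$. Everything the learner knows during this batch, including its size, is determined by $s_1,\dots,s_{i-1}$ and its own randomness. Its expected loss is therefore zero, while $y^s$ has total loss $-kZ$. So some $s$ forces expected regret at least $kZ$.

*Known delays.* Fix any $s^0$. We show that $\mathrm{OPT}(d^{s^0})=O(90^r\sqrt k\,Z)$. Let $j(i)$ be the color of position $i$ of $s^0$. By Lemma B.1, it suffices to bound

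$$\mathbf E\max_s\sum_{i=1}^N\epsilon_i\,a_{j(i)}\,y^s(v_i)\tag{8}$$

for every predictable sequence of coordinates $v_i$. Split the steps into the sets $Q_{jj'}=\{i:j(i)=j,\ \chi(v_i)=j'\}$.

We cover the comparators by predictors that are corrected only a few times, following [21]. Let $\hat v$ be the full output obtained by continuing $v$ with the bits in the remaining tape positions of $s^0$.

A *pointer with $\ell$ moves* is a string that starts empty and is reset at no more than $\ell$ prescribed steps. At such a step $i$ it becomes, as prescribed, $v_i$ followed by $+1$, or $v_i$ followed by $-1$, or the prefix of $\hat v_i$ of a given positive length. Let $F_i$ be its value after any reset at step $i$.

There are at most $(N+1)^{2\ell}$ prescriptions, and each makes $(F_i)$ predictable. The maximal inequality for sub-Gaussian variables gives

$$\mathbf E\max_{\text{pointers}}\sum_{i\in Q_{jj'}}\epsilon_ia_j\,y^{F_i}(v_i)\le2a_jk^{-j'}\sqrt{N_j\,\ell\ln(N+1)}.\tag{9}$$

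If $j<j'$, the steps in $Q_{jj'}$ contribute at most $N_ja_jk^{-j'}=Zk^{j-j'}$ to (8).

Suppose $j>j'$. Given $s$ and the signs, reset the pointer to $v_is_{|v_i|+1}$ whenever $i\in Q_{jj'}$, $v_i\prec s$, and the reset lengthens it. This takes at most $N_{j'}$ moves, and $y^{F_i}(v_i)=y^s(v_i)$ on $Q_{jj'}$. By (9), these steps contribute at most $2Zk^{j'-j}\sqrt{\ln(N+1)}$.

Summing over all $j\ne j'$ gives $O(Z\sqrt{\ln N})$.

It remains to treat the sets $Q_{jj}$. Fix $s$ and the signs. If $v_i\prec s$, we say that step $i$ *visits* the block of $s$ containing position $|v_i|+1$. A step in $\bigcup_jQ_{jj}$ is *exceptional* if it visits a live block and no earlier step has visited a later block.

Pair each exceptional step with the first position of the block it visits. These pairs form an alignment. A $j$-box holds at most $\rho_j$ steps, so $Q_{jj}$ has at most $c_j\rho_j$ exceptional steps.

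Call a block *settled* once some step has visited a later block, or once the block has itself been visited and is not live. Fix a color $j$. Let $F_i$ be the prefix of $s$ through the last block of color $j$ settled by steps $1,\dots,i$, or the empty string if there is none.

This string changes at most $C_j$ times. When it changes at step $i$, either $v_i$ contains the new last block, or step $i$ visits that block and the block agrees with the tape of $s^0$. In both cases $F_i$ is a prefix of $\hat v_i$. So $(F_i)$ is a pointer with $C_j$ moves.

Let $i\in Q_{jj}$ be a step that is not exceptional. If $v_i\not\prec s$, then $y^{F_i}(v_i)=y^s(v_i)=0$. Otherwise the visited block is settled, and again $y^{F_i}(v_i)=y^s(v_i)$. By Lemma C.2, replacing $s$ by these pointers therefore changes the sum over $\bigcup_jQ_{jj}$ by at most

$$\sum_jc_j\rho_j\cdot2a_jk^{-j}=2Z\sum_jc_j/C_j\le2\cdot90^r\sqrt k\,Z.$$

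By (9) and $C_j\le N_j/k^3$, the pointers of all colors together contribute at most $2Z\sqrt{\ln(N+1)/k}$.

Since $\ln N=O(k\ln k)=O(kr^2)$, we conclude that (8) is $O(90^r\sqrt k\,Z)$. The ratio between the two regrets is thus $\Omega(\sqrt k/90^r)$. Finally, $\log T=\Theta(k\log k)$ and $r=\Theta(\sqrt{\log\log T})$, which gives the stated bound. ∎

Theorems A.1 and C.1 place the worst-case price of unknown delays between $(\log T)^{1/2-o(1)}$ and $O(\log T)$. We have not determined the exponent.
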